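# Minimax Rates for a Riemannian Metric from Noisy Chordal Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu and Dai estimate a Riemannian metric on a $d$-dimensional chart by local regression on $N$ noisy squared distances, with error of order $N^{-1/(d+4)}$. We determine how far this rate can be improved when the distances are chords of an unknown embedding in $\mathbb R^{d+q}$. Chords obey the same local expansion as geodesic distances. We assume uniformly sampled pairs, sub-Gaussian noise, and a bi-Lipschitz embedding with bounded second derivatives. For $C^2$ metrics, the minimax error at a point has order $N^{-2/(d+6)}$ if $q=0$, $N^{-2/(d+8)}$ if $q=1$, and $N^{-1/(d+4)}$ for every $q\ge2$. The integrated error instead has order $\min\{(q^2/N)^{2/(d+8)},N^{-1/(d+4)}\}$, uniformly in $q\ge1$. For $q\ge3d^2+13d+2$ we also find both rates for all smoother Hölder classes of metrics, and show that even a constant metric cannot be estimated faster than $N^{-2/(d+8)}$. The main lower bounds hide length in small Nash twists.

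## 1 Introduction

Low-dimensional coordinates for high-dimensional data usually distort lengths, and a Riemannian metric on the chart records the distortion [12]. Minimax rates for intrinsic distances are known when the ambient points are observed [1, 2]. Other work recovers a manifold or its distances from noisy intrinsic distances without coordinates [7, 8, 9]. Qiu and Dai [14] consider known coordinates and noisy pairwise measurements. Their local regression has bias $O_p(h^2)$ and variance $O_p(N^{-1}h^{-4-2d})$, which balance at the error $N^{-1/(d+4)}$. They give no lower bound.

This is the classical rate for a second derivative of a $C^4$ function of $2d$ variables [16]. The classical lower bound does not apply, because a squared distance is built from functions of only $d$ variables. One might therefore hope to gain from the distant pairs that local regression discards.

We study this question for *chordal* distances. The data lie on an unknown submanifold of $\mathbb R^{d+q}$, their coordinates are known, and dissimilarity is measured in the ambient space. This is the Euclidean version of the application to high-dimensional data in [14, Section 7]. It looks favorable for improvement, since the regression function has rank at most $d+q+2$.

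We prove three results for uniformly sampled pairs and embeddings with bounded second derivatives. First, for $C^2$ metrics the pointwise rate of [14] can be improved in codimensions zero and one and in no other, and we find the sharp rate in each case. Second, for the same metrics its integrated rate is optimal exactly when $q\gtrsim N^{d/(4d+16)}$, and we find the sharp dependence on $q$ below this threshold. Third, once $q\ge3d^2+13d+2$, further smoothness of the metric helps little. For surfaces, the pointwise exponent rises from $1/6$ only to $1/5$, even if the metric is known to be constant.

## 2 Background on Embedded Manifolds

The chart is $\Omega=[-1/2,1/2]^d$ with $d\ge1$, and superscripts index coordinates. An embedding $F:\Omega\to\mathbb R^{d+q}$ of *codimension* $q$ induces a metric and a squared chordal distance,

$$G_{ij}=\partial_iF\cdot\partial_jF,\qquad D(x,y)=|F(x)-F(y)|^2 .$$

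With the summation convention, the Christoffel symbols are $\Gamma^k_{ij}=\frac12G^{kl}(\partial_iG_{jl}+\partial_jG_{il}-\partial_lG_{ij})$.

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm. The $C^s$ norm is the maximum of the sup norms of all derivatives of order at most $\lfloor s\rfloor$ and, for noninteger $s$, the Hölder constants of the highest ones. Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $d$ and the parameters $s,L$ below. They never depend on $q$ or $N$.

## 3 Regression for Chordal Measurements

### 3.1 Probabilistic Model

We observe i.i.d. triples $(Y_u,X_{u0},X_{u1})$ with

$$Y_u=D(X_{u0},X_{u1})+\varepsilon_u,\qquad u=1,\dots,N. \tag{3.1}$$

Fix $L\ge2$ and $2\le s\le\infty$, and impose the following conditions.

(A1) The endpoints $X_{u0},X_{u1}$ are independent and uniform on $\Omega$.

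(A2) $F$ is $C^2$, with $|\partial_iF|\le L$, $|\partial_i\partial_jF|\le L$ and $|F(x)-F(y)|\ge|x-y|/L$.

(A3) Each $G_{ij}$ has $C^s$ norm at most $L$. We reserve $s=\infty$ for *constant* metrics with entries bounded by $L$.

(A4) Given the endpoints, $\mathbb E\varepsilon_u=0$ and $\mathbb E\exp(\varepsilon_u^2/4)\le2$.

### 3.2 Local Approximation of Squared Chords

Chords and arcs agree closely at short range [4]. We need the following coordinate form of this fact.

**Proposition 3.1** (expansion of chords)**.** Under (A2) and (A3), with $\delta=x-y$,

$$D(x,y)=\delta^TG\big(\tfrac{x+y}2\big)\delta+O(|\delta|^4). \tag{3.2}$$

Hence, if $\delta_0=x-p$ and $\delta_1=y-p$ have length at most $t$,

$$D(x,y)=\delta^i\delta^jG_{ij}(p)+\delta^i(\delta_0^k\delta_0^l-\delta_1^k\delta_1^l)\Gamma^j_{kl}(p)G_{ij}(p)+O(t^4). \tag{3.3}$$

*Proof.* Deferred to Section S3.1. $\square$

Equation (3.3) is the expansion (3.5) of [14]. Their bias and variance calculation uses the regression function only through this expansion, so it also applies to chordal data.

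### 3.3 Estimators

Partition $\Omega$ into $n=\lambda^{-d}$ cubes $Q$ of side $\lambda$. Let $\phi_Q$ list an $L^2(Q)$-orthonormal basis of the polynomials of degree at most three, and let $\phi$ stack the vectors $1_Q\phi_Q$. Set

$$\mathbf Z=\frac1N\sum_{u=1}^NY_u\,\phi(X_{u0})\phi(X_{u1})^T,\qquad \mathbf D=\mathbb E\mathbf Z .$$

A matrix $\mathbf E$ of this size defines a tensor field through its diagonal blocks:

$$(\mathcal L\mathbf E)(x)=\tfrac12\nabla_\delta^2\big[\phi_Q(x+\delta/2)^T\mathbf E_{QQ}\,\phi_Q(x-\delta/2)\big]_{\delta=0},\qquad x\in Q.$$

Thus $\mathcal L\mathbf Z$ is a cellwise local polynomial estimate of $G$. We refine it in two ways:

$$\hat G^{\rm loc}=K_h*\mathcal L\mathbf Z,\qquad \hat G^{\rm svd}=\mathcal L\mathbf Z_r,\quad r=d+q+2. \tag{3.4}$$

Here $K_h=h^{-d}K(\cdot/h)$ with $\lambda\le h\le1$. The kernel $K$ is smooth, is supported in $\Omega/4$, and integrates to one. For finite $s$, its moments of orders $1,\dots,\lceil s\rceil$ vanish. The matrix $\mathbf Z_r$ keeps the $r$ largest singular values of $\mathbf Z$.

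The first estimator applies the post-smoothing of [14] with a separate bandwidth. Separate bandwidths for location and separation also appear in variance function estimation [15]. The second uses distant pairs through spectral truncation [cf. 5].

## 4 Minimax Risk for the Metric Tensor

Define

$$R_{\rm pt}=\inf_{\hat G}\sup\mathbb E|\hat G(0)-G(0)|,\qquad R_{\rm int}=\inf_{\hat G}\sup\mathbb E\int_{\Omega/2}|\hat G-G|,$$

with suprema over all embeddings and error laws satisfying (A1)–(A4). Estimators may use $q,s,L$. Put

$$\rho_N=N^{-1/(4+d/2+d/s)},\qquad q_0=3d^2+13d+2 .$$

For $s=2$, $\rho_N$ is the rate $N^{-1/(d+4)}$ of [14]. The statements below hold for all $N$ above a threshold depending only on $d,s,L$, so $q$ may grow with $N$.

**Proposition 4.1** (pointwise risk)**.** Under (A1)–(A4):

1. If $q=0$ and $s<\infty$, then $R_{\rm pt}\asymp N^{-s/(2s+d+2)}$. The same holds for $R_{\rm int}$.
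2. If $q=1$ and $s=2$, then $R_{\rm pt}\asymp N^{-2/(d+8)}$.
3. If $q\ge2$ and $s=2$, or if $q\ge q_0$ and $2\le s\le\infty$, then $R_{\rm pt}\asymp\rho_N$.

**Proposition 4.2** (integrated risk)**.** Under (A1)–(A4), if $q\ge1$ and $s=2$, or if $q\ge q_0$ and $2\le s\le\infty$, then

$$R_{\rm int}\asymp\min\Big\{\big(q^2/N\big)^{2/(d+8)},\ \rho_N\Big\}.$$

**Proposition 4.3** (Christoffel symbols)**.** In each case above with $s<\infty$, if $R$ is the minimax risk for $G$, then the minimax risk for $\Gamma$ under the same loss has order $R^{1-1/s}$.

*Proofs.* Section S3 gives the upper bounds and Section S4 the lower bounds. $\square$

The lower bounds hold for standard Gaussian errors if $q=0$ or $d(1-2/s)\le8$. This includes $s=2$ in every dimension. The remaining cases use two-valued errors.

For $s=2$ and fixed $q\ge2$, the pointwise and integrated risks have different exponents. The gap closes at $q\asymp N^{d/(4d+16)}$, which is $N^{1/12}$ for surfaces. The smoothness assumption stated in [14] corresponds to $s=3$. For $q\ge q_0$, it allows the pointwise rate $N^{-6/(5d+24)}$ and nothing faster.

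## 5 Least Favorable Embeddings

Fix a smooth $\chi$ supported in the interior of $\Omega$, with $\chi(0)\,\partial_1\chi(0)\,\partial_1^2\chi(0)\ne0$. Take $J$ disjoint cubes $x_j+h\Omega\subset\Omega/2$, and put $\chi_j=\chi((\cdot-x_j)/h)$. For pointwise loss we use $J=1$ and $x_1=0$. For integrated loss we use $J\asymp h^{-d}$. Let $b\in\{0,1\}^J$ and $\chi_b=\sum_jb_j\chi_j$, and let $\kappa>0$ be a small constant.

*Example* 5.1. Each perturbation below changes the metric by order $h^s$.

1. **Slide** ($q=0$). Let $F_b(x)=x+\kappa h^{s+1}\chi_b(x)e_1$. Flipping a bit changes $D$ by $O(\kappa h^{s+1})$ on a set of pairs of measure $O(h^d)$.

2. **Bump** ($q=1$, $s=2$). Let $F_b(x)=(x,\kappa h^2\chi_b(x))$. Flipping a bit changes $D$ by $O(\kappa^2h^4)$ on a set of measure $O(h^d)$.

3. **Twist** ($q=2$, $s=2$, $J=1$). Identify $\mathbb R^2$ with $\mathbb C$, put $a=\chi_1$, and let $F_b(x)=(x,\kappa h^2a(x)e^{\mathrm ibx^1/h})$. Then
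$$G_b=I+\kappa^2h^4\nabla a\nabla a^T+b\kappa^2h^2a^2e_1e_1^T,$$
$$D_1(x,y)-D_0(x,y)=2\kappa^2h^4a(x)a(y)\big[1-\cos\big((x^1-y^1)/h\big)\big].$$
The change in $D$ is $O(\kappa^2h^4)$ on a set of measure only $O(h^{2d})$.

The third perturbation is Nash's twist [10]. Rotating points about the base plane preserves their distances to every point of that plane. Only pairs with both endpoints in the perturbed region can detect the rotation.

For smoother metrics a twist must make many turns, and for integrated loss there must be many twists. In both cases, pairs of points on different turns become informative. Section S4.2 removes this information by placing each small piece of the twist in a random normal plane, without changing the induced metric.

## 6 Discussion

Chordal distances satisfy the expansion on which the method of [14] rests. Proposition 4.1 therefore shows that, for $C^2$ metrics, no guarantee based on that expansion alone can beat their pointwise rate. This stays true when the regression function is known to be a squared Euclidean distance of rank at most $d+4$. Low rank does reduce the integrated error, by the amount given in Proposition 4.2. Section S1 lists the cases left open.

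---

# Supplement

## S1 Limitations and Open Cases

The lower bounds concern chordal data. They do not exclude faster rates when the regression function is the exact squared geodesic distance of the $d$-dimensional manifold, or when higher derivatives of $F$ are bounded. We do not determine the sharp rates for $s>2$ and $1\le q<q_0$. The upper bounds use the known sampling law.

## S2 Results Used

**Nash's theorem** [11]. Every smooth compact Riemannian $d$-manifold has a smooth isometric embedding in $\mathbb R^{d(3d+11)/2}$.

**Gaussian matrices** [3, Theorem 3.1]. An $n\times m$ matrix with independent $N(0,v_{ij})$ entries has expected operator norm at most

$$C\Big[\max_i\big(\textstyle\sum_jv_{ij}\big)^{1/2}+\max_j\big(\sum_iv_{ij}\big)^{1/2}+\big(\max_{ij}v_{ij}\,\log\min(n,m)\big)^{1/2}\Big]. \tag{S2.1}$$

By Jensen's inequality, a matrix of independent fair signs with $m\le n$ therefore has expected norm at most $C\sqrt n$.

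**Assouad and Fano** [cf. 17]. Let $b$ be uniform on $\{0,1\}^J$, and let the data have law $P_b$. Every estimator of $b$ gets at least $J/4$ bits wrong in expectation under either of these conditions:

(T1) $\mathrm{KL}(P_b,P_{b'})\le1/2$ whenever $b,b'$ differ in one bit.

(T2) $\mathrm{KL}(P_b,P_*)\le J/10$ for some $P_*$ and all $b$.

For (T1), apply Pinsker's inequality to each bit. For (T2), independence of the bits gives $\sum_jI(b_j;\text{data})\le I(b;\text{data})\le J/10$. By Fano's inequality and concavity, the binary entropy of the average error probability is then at least $\log2-1/10$, which exceeds the entropy of $1/4$.

## S3 Upper Bounds

Throughout this section $p\in\frac34\Omega$. Conditions (A2) and (A4) give $D\le C$ and $\mathbb E(e^{cY_u^2}\mid X_{u0},X_{u1})\le C$.

### S3.1 Local Estimation

*Proof of Proposition 3.1.* Put $z=(x+y)/2$ and $v(t)=\partial F(z+t\delta)\delta$ for $|t|\le1/2$. The mean of $v$ is $\bar v=F(x)-F(y)$, so

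$$D(x,y)=\int\delta^TG(z+t\delta)\delta\,dt-\int|v-\bar v|^2dt .$$

The first integral is $\delta^TG(z)\delta+O(|\delta|^4)$, because its linear Taylor term is odd in $t$. The second is $O(|\delta|^4)$, because $|v'|\le C|\delta|^2$. This proves (3.2). For (3.3), expand $G(z)$ at $p$ and use

$$\delta^i(\delta_0^k\delta_0^l-\delta_1^k\delta_1^l)\Gamma^j_{kl}G_{ij}=2\delta^i\delta^l(z-p)^k\Gamma^j_{kl}G_{ij}=\delta^i\delta^l(z-p)^k\partial_kG_{il}.\qquad\square$$

**Proposition S3.1.** For every matrix $\mathbf E$ and cube $Q$,

$$\sup_Q|\mathcal L\mathbf E|\le C\lambda^{-2-d}|\mathbf E_{QQ}|,\qquad \sup_\Omega|\mathcal L\mathbf D-G|\le C\lambda^2. \tag{S3.1}$$

Moreover, with the term $h^s$ omitted when $s=\infty$,

$$\mathbb E|\hat G^{\rm loc}(p)-G(p)|\le C\big[\lambda^2+h^s+(Nh^d\lambda^{d+4})^{-1/2}\big].$$

*Proof.* The polynomial $\phi_Q(x)^T\mathbf E_{QQ}\phi_Q(y)$ has $L^2(Q\times Q)$ norm $|\mathbf E_{QQ}|$. Rescaling and equivalence of norms on a finite-dimensional space give the first bound.

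Let $\bar G$ be the affine Taylor polynomial of $G$ at the center of $Q$. By (3.2), on $Q\times Q$ the function $D$ equals the cubic $\delta^T\bar G(\frac{x+y}2)\delta$ plus $O(\lambda^4)$. Projection preserves the cubic, and $\mathcal L$ maps its coefficients to $\bar G$. The remainder has coefficient norm $O(\lambda^{4+d})$. Since $\bar G-G=O(\lambda^2)$, the second bound follows.

Hence $\hat G^{\rm loc}(p)$ has bias $O(\lambda^2+h^s)$. It is an average of $N$ independent terms $Y_uW(X_{u0},X_{u1})$. As $|\phi_Q|\le C\lambda^{-d/2}$ on $Q$, (S3.1) gives $|W|\le Ch^{-d}\lambda^{-2-d}$. The weight $W$ is supported on $O((h/\lambda)^d)$ sets $Q\times Q$, of total measure $O(h^d\lambda^d)$. The variance is therefore at most $C/(Nh^d\lambda^{d+4})$. $\square$

Taking $\lambda^2\asymp\rho_N$ and $h=\lambda^{2/s}$ gives $R_{\rm pt},R_{\rm int}\le C\rho_N$ for all $q$.

### S3.2 Spectral Truncation

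**Proposition S3.2.** If $q\ge1$ and $N\ge n\log^2n$, then

$$\mathbb E\int_\Omega|\hat G^{\rm svd}-G|\le C\big[\lambda^2+q\lambda^{-2}\sqrt{n/N}\big].$$

*Proof.* Since $D(x,y)=|F(x)|^2+|F(y)|^2-2F(x)\cdot F(y)$, the matrix $\mathbf D$ has rank at most $r$. Thus $\mathbf E=\mathbf Z_r-\mathbf D$ has rank at most $2r$, and $\|\mathbf E\|\le2\|\mathbf Z-\mathbf D\|$. Deleting the off-diagonal blocks does not increase the nuclear norm, so (S3.1) gives

$$\int|\mathcal L\mathbf E|\le C\lambda^{-2}\sum_Q\|\mathbf E_{QQ}\|_*\le C\lambda^{-2}\|\mathbf E\|_*\le Cq\lambda^{-2}\|\mathbf Z-\mathbf D\|.$$

It remains to show that $\mathbb E\|\mathbf Z-\mathbf D\|\le C\sqrt{n/N}$. By symmetrization it suffices to bound the expected norm of $N^{-1}\sum_ug_uY_u\phi(X_{u0})\phi(X_{u1})^T$, where the $g_u$ are independent standard Gaussians. Split this matrix into a bounded number of $n\times n$ matrices, one for each pair of basis polynomials. Given the data, each has independent Gaussian entries with variances at most $C(n/N)^2w(Q\times Q')$, where

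$$w(A)=\sum_uY_u^2\,1\{(X_{u0},X_{u1})\in A\}.$$

We have $\mathbb Ee^{cw(A)}\le\exp(CN\operatorname{vol}A)$. Hence the largest of the $w(Q\times\Omega)$ and $w(\Omega\times Q)$ has mean $O(N/n+\log n)$. Likewise the largest $w(Q\times Q')$ has mean $O(N/n^2+\log n)$. Now (S2.1) gives the bound $C(n/N)(\sqrt{N/n}+\log n)\le C\sqrt{n/N}$. $\square$

For $q^2\le N$, take $\lambda\asymp(q^2/N)^{1/(d+8)}$. Then $n\le CN^{d/(d+8)}$, so the proposition applies. Together with Section S3.1, this proves the upper bound in Proposition 4.2.

### S3.3 Codimensions Zero and One

We use an averaged form of trilateration from landmarks [cf. 6]. Let $\omega$ be a smooth probability density on a ball about $p$ of small fixed radius. Put $\Lambda=\int\omega\,\partial F$ and $H=\Lambda^T\Lambda$. By (A2), the radius can be chosen so that $cI\preceq H\preceq CI$.

After a rigid motion, which changes neither $D$ nor $G$, we have $\int\omega F=0$ and $\Lambda=\binom{H^{1/2}}{0}$. Call such an $F$ *normalized*, and write $F=(U,w)$ with $U\in\mathbb R^d$. Define

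$$\Phi_0(x)=\int D(x,y)\omega(y)\,dy,\qquad\Phi_1(x)=\tfrac12\int D(x,y)\nabla\omega(y)\,dy .$$

Expanding the square and integrating by parts gives

$$H=-\tfrac12\iint D(x,y)\nabla\omega(x)\nabla\omega(y)^T,\quad |F|^2=\Phi_0-\tfrac12\!\int\!\omega\Phi_0,\quad U=H^{-1/2}\Big(\Phi_1-\!\int\!\omega\Phi_1\Big).$$

Replace each integral against $D$ by its empirical mean. Symmetrize the estimate of $H$ and clip its eigenvalues to $[c,C]$. For any fixed bounded $k$ of bounded support, this estimates

$$\int k(z)U(p+hz)\,dz\quad\text{and}\quad\int k(z)|F(p+hz)|^2dz \tag{S3.2}$$

with expected error $O((Nh^d)^{-1/2})$.

Suppose $q=0$. Then $F=U$ and $\partial_i\partial_jF=\Gamma^k_{ij}\partial_kF$. As $\Gamma$ is bounded in $C^{s-1}$, this equation bounds $\partial F$ in $C^s$. Taking $k=-\partial_jK$ in (S3.2) and dividing by $h$ estimates $\partial_jF(p)$ with error $O(h^s+(Nh^{d+2})^{-1/2})$. Clip these vectors to length $L$ and form their Gram matrix. The choice $h=N^{-1/(2s+d+2)}$ gives the upper bounds in Proposition 4.1(1).

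For $q=1$, the moments (S3.2) give access to $w^2$ but not to $w$. The next result shows that this suffices, even where $w$ vanishes. Let $\mu(F)$ list the moments (S3.2) with $k$ ranging over the monomials of degree at most four, restricted to the unit ball $\mathbb B$.

**Proposition S3.3** (stability of hypersurfaces)**.** If $F,F'$ are normalized and satisfy (A2) and (A3) with $q=1$ and $s=2$, then for small $h$,

$$|G(p)-G'(p)|\le Ch^{-2}\eta,\qquad\text{where }\eta=h^4+|\mu(F)-\mu(F')|.$$

*Proof.* Work in the variable $z=(x-p)/h$, with all integrals over $\mathbb B$. For a sum or difference $f$ of coordinates of $F$ and $F'$, write $f=f_0+f_1$, where $f_0$ is affine and $\|f_1\|_{C^1}\le Ch^2\le C\sqrt\eta$. Let $|f_0|$ be the norm of the coefficients of $f_0$. Test polynomials below have bounded coefficients.

*Tangential coordinates.* Let $f=U_l+U_l'$ and $g=U_l-U_l'$. Then $|f_0|\le C$. The moments of $g$ up to degree four are $O(\eta)$, so $\|g\|_{C^1}\le C(\eta+h^2)$. For $\deg P\le3$,

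$$\int fgP=\int g\,f_0P+\int f_1gP=O(\eta). \tag{S3.3}$$

For any polynomial $\Psi$ of degree at most five that vanishes on $\partial\mathbb B$,

$$\int\Psi\,\partial_if\,\partial_jg=-\partial_if_0\int g\,\partial_j\Psi+\int\Psi\,\partial_if_1\,\partial_jg=O(\eta). \tag{S3.4}$$

*Normal coordinate.* Now let $\{f,g\}=\{w+w',w-w'\}$, labelled so that $|f_0|\ge|g_0|$. Subtracting (S3.3) from the moments of $|F|^2-|F'|^2$ gives $\int fgP=O(\eta)$ for $\deg P\le3$. Consequently $\int f_0g_0P=O(\eta+h^2|f_0|)$.

By compactness, the product of two affine functions of norm one has $L^2(\mathbb B)$ norm at least $c$. If $g_0\neq0$, the choice $P=f_0g_0/(|f_0||g_0|)$ therefore gives

$$|f_0||g_0|\le C(\eta+h^2|f_0|).$$

Since $|g_0|\le|f_0|$, we get $\|g\|_{C^1}\le C\sqrt\eta$. Hence $f_1g=O(\eta)$, and

$$\int f_0gP=O(\eta)\qquad\text{for }\deg P\le3. \tag{S3.5}$$

Put $\ell=f_0/|f_0|$, or $\ell=1$ if $f_0=0$. Choose an affine $P_0$ such that $\Psi=(1-|z|^2)\ell^2P_0$ satisfies $\int\Psi=1$ and $\int z\Psi=0$. The Gram matrix of $1,z^1,\dots,z^d$ under the weight $(1-|z|^2)\ell^2$ is positive definite uniformly in $\ell$, so $P_0$ exists and is bounded. Also $\partial_j\Psi=\ell P_j$ with $P_j$ bounded and of degree at most three. By (S3.5),

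$$\partial_if_0\int g\,\partial_j\Psi=\partial_i\ell\int f_0gP_j=O(\eta).$$

Since also $\partial_if_1\,\partial_jg=O(\eta)$, the bound (S3.4) holds for the normal coordinate with this $\Psi$.

*Conclusion.* The matrix $h^2(G-G')(p+hz)$ is the symmetric part of $\sum\nabla f\nabla g^T$, summed over the $d+1$ coordinates. Its integral against $\Psi$ is therefore $O(\eta)$. By (A3) and the moment conditions, that integral equals $h^2(G-G')(p)+O(h^4)$. $\square$

Let $\hat\mu$ be the estimate of $\mu(F)$. Fix a countable family of admissible normalized embeddings whose moment vectors are dense among all admissible ones. From it choose $\hat F$ minimizing $|\mu(\hat F)-\hat\mu|$ up to $h^4$. Then $|\mu(\hat F)-\mu(F)|\le2|\hat\mu-\mu(F)|+h^4$. By Proposition S3.3, the metric of $\hat F$ has expected error $O(h^2+(Nh^{d+4})^{-1/2})$ at $p$. Taking $h=N^{-1/(d+8)}$ gives the upper bound in Proposition 4.1(2).

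### S3.4 Christoffel Symbols

All the bounds above hold over $\frac34\Omega$. Given an estimator with risk $O(R)$, apply a finite-difference formula of step $t$ that differentiates polynomials of degree $\lceil s\rceil$ exactly. This estimates $\partial G$ with risk $O(R/t+t^{s-1})$, which is $O(R^{1-1/s})$ at $t=R^{1/s}$. Symmetrize $\hat G$, clip its eigenvalues to $[L^{-2},dL]$, and substitute in the formula for $\Gamma$. This gives the upper bounds in Proposition 4.3.

## S4 Lower Bounds

### S4.1 Slides, Bumps and Twists

We first reduce estimation to recovery of $b$. For finite $s$, each family in Example 5.1 and Section S4.2 has the following structure.

- On the $j$th cube, the metric depends only on $b_j$, and its two versions differ by $O(h^s)$.
- The $(1,1)$ entry of the difference is a nonzero constant times $h^s\psi((x-x_j)/h)$. Up to $o(1)$ in $C^1$, the profile $\psi$ is $\partial_1\chi$, $(\partial_1\chi)^2$ or $\chi^2$.

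In all three cases $\psi(0)$ and $\partial_1\psi(0)$ are nonzero. So the two metrics differ by at least $ch^s$ on a ball of radius $ch$ about $x_j$. Since $\partial_1G_{11}=2G_{1k}\Gamma^k_{11}$ and $G,\Gamma$ are bounded, the Christoffel symbols differ there by at least $ch^{s-1}$.

Given an estimator, decode each bit by choosing the nearer version, either at $0$ or in $L^1$ of its cube. Under (T1) or (T2), the risk is then at least $ch^s$ for $G$ and at least $ch^{s-1}$ for $\Gamma$.

For small $\kappa$, the maps in Example 5.1 satisfy (A2) and (A3). With standard Gaussian errors, $\mathrm{KL}(P_b,P_{b'})=\frac N2\iint(D_b-D_{b'})^2$. Thus (T1) holds for small $\kappa$ with the following choices.

| Family | Choice of $h$ | Lower bound $h^s$ | Loss |
|---|---|---|---|
| Slide | $Nh^{2s+2+d}=1$ | $N^{-s/(2s+d+2)}$ | both |
| Bump | $Nh^{8+d}=1$ | $N^{-2/(d+8)}$ | both |
| Twist | $Nh^{8+2d}=1$ | $N^{-1/(d+4)}$ | pointwise |

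Appending zero coordinates shows that both risks are nondecreasing in $q$. This proves every claimed lower bound with $q<q_0$, since for such $q$ the factor $q^2$ is bounded.

### S4.2 Randomized Twists

Let $q\ge q_0$. Choose $\lambda$ by

$$\lambda^2=\rho_N\ \ \text{(pointwise loss)},\qquad\lambda^2=\min\{(q^2/N)^{2/(d+8)},\rho_N\}\ \ \text{(integrated loss)}.$$

Put $h=\lambda^{2/s}\ge\lambda$, take the $J$ cubes of Section 5, and set $a=\sum_j\chi_j$. Let $b(x)=b_j$ on the $j$th cube. If $s=\infty$, take instead $h=J=1$, $a\equiv1$ and $b(x)\equiv b_1$. Finally, put

$$m=\min\Big\{J,\ \Big\lfloor\frac{q-d(3d+11)}{2d+2}\Big\rfloor\Big\}\ge c\min(J,q).$$

**A partition of unity.** For $k=0,\dots,d$, consider the grid of unit cubes with vertices in $\mathbb Z^d+\frac k{d+1}(1,\dots,1)$. Modulo one, each coordinate of a point is within $1/(3d+3)$ of at most one of the values $k/(d+1)$. So every point is farther than $1/(3d+3)$ from the walls of some grid. Normalizing smooth cutoffs gives smooth $\mathbb Z^d$-periodic functions $\theta_k$ with $\sum_k\theta_k^2=1$, each vanishing near the walls of its grid.

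Rescale the grids by $\lambda$. At most $n=\lceil CJ(h/\lambda)^d\rceil\ge J$ of their cubes meet $\Omega\cap\operatorname{supp}a$. Give each such cube its own row of a sign matrix $\mathbf S\in\{\pm1\}^{n\times m}$. Define $\Theta(x)\in\mathbb R^{(d+1)m}$ to have $k$th block $m^{-1/2}\theta_k(x/\lambda)$ times the row of the cube of grid $k$ containing $x$. Locally, each block is $\theta_k(x/\lambda)$ times a constant unit vector. Hence $\Theta$ is smooth near $\operatorname{supp}a$, and for every $\mathbf S$,

$$|\Theta|=1,\qquad\partial\Theta^T\partial\Theta=\lambda^{-2}\Sigma(x/\lambda),\qquad\text{where }\Sigma=\sum_k\nabla\theta_k\nabla\theta_k^T .$$

**Cancelling the oscillation.** Fix $\gamma$ with $\gamma I-\Sigma\succ0$. Apply Nash's theorem to this metric on the torus $\mathbb R^d/\mathbb Z^d$, and replace each coordinate $y$ of the embedding by $(\cos y,\sin y)$. The result is a smooth periodic map $\tau$ into $\mathbb R^{d(3d+11)}$ with constant norm and $\partial\tau^T\partial\tau=\gamma I-\Sigma$.

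**The embedding.** Let $V(x)=a(x)e^{\mathrm ib(x)x^1/\lambda}\Theta(x)$, viewed as a real vector of dimension $2(d+1)m$. Set

$$F_{b,\mathbf S}(x)=\big(x,\ \kappa\lambda^2V(x),\ \kappa\lambda^2a(x)\tau(x/\lambda)\big).$$

Its codimension is at most $q$. A vector of constant norm is orthogonal to its derivatives, so the induced metric is

$$G_b=I+\kappa^2\lambda^2a^2\big(\gamma I+b(x)e_1e_1^T\big)+\kappa^2\lambda^4(1+|\tau|^2)\nabla a\nabla a^T. \tag{S4.1}$$

This does not depend on $\mathbf S$. The added coordinates have first and second derivatives $O(\kappa)$, uniformly in $m$. For finite $s$, the relations $\lambda^2=h^s$ and $\lambda\le h$ give $\|G_b-I\|_{C^s}=O(\kappa^2)$. For $s=\infty$, the metric is constant. So (A2) and (A3) hold for small $\kappa$.

The squared chordal distance is

$$D_{b,\mathbf S}=D_*+\Delta,\qquad\Delta(x,y)=-2\kappa^2\lambda^4\,V(x)\cdot V(y),$$

where $D_*$ depends on neither $b$ nor $\mathbf S$. For small $\kappa$ we have $|\Delta|\le1/2$.

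**The data law.** Given the endpoints, let $Y=D_*\pm1$ with probabilities $(1\pm\Delta)/2$. The error has mean zero and is bounded by $3/2$, so (A4) holds. Let $P_*$ be the law of the sample when $\Delta$ is replaced by zero.

Draw $\mathbf S$ uniformly, conditioned on $\|\mathbf S\|\le C\sqrt n$. By Section S2 and Markov's inequality, this event has probability at least $0.99$ for large $C$. Let $P_b$ be the resulting mixture law.

**Proposition S4.1.** For sufficiently small $\kappa$, $\mathrm{KL}(P_b,P_*)\le J/10$ for all $b$.

*Proof.* We use the second-moment method familiar from spiked random matrices [e.g. 13]. Put

$$T=\kappa^4N\lambda^{8+2d}n\le C\kappa^4N\lambda^{8+d}h^dJ .$$

Since $\lambda^2\le\rho_N$, we have $T\le C\kappa^4J$. For integrated loss we also have $T\le C\kappa^4q^2$, because $Jh^d\le1$. For pointwise loss $J=m=1$. In both cases,

$$T\le C\kappa^4\min(J,m^2). \tag{S4.2}$$

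Let primes refer to an independent copy $\mathbf S'$, with the same $b$. The likelihood ratio of one observation is $1\pm\Delta$, so

$$e^{\mathrm{KL}(P_b,P_*)}\le\mathbb E_{P_*}\Big(\frac{dP_b}{dP_*}\Big)^2=\mathbb E\Big(1+\iint\Delta\Delta'\Big)^N\le\mathbb E\exp\Big(N\iint\Delta\Delta'\Big). \tag{S4.3}$$

The coordinates of $V$ have the form $V_{\alpha l}=m^{-1/2}\sum_{i\le n}f_i^\alpha S_{il}$, with $\alpha\le2d+2$ and $l\le m$. Each $f_i^\alpha$ is bounded, supported on the $i$th cube, and independent of $\mathbf S$. It is zero for unused rows.

Define $\mathbf B^{\alpha\beta}=(\int f_i^\alpha f_{i'}^\beta)_{i,i'}$. Each row and column has $O(1)$ nonzero entries of size $O(\lambda^d)$, so $\|\mathbf B^{\alpha\beta}\|\le C\lambda^d$. If $\sigma'_1,\dots,\sigma'_m$ are the columns of $\mathbf S'$, then

$$N\iint\Delta\Delta'=4\kappa^4N\lambda^8\Big|\int VV'^T\Big|^2=\sum_{l=1}^m\sigma_l'^T\mathbf A\sigma'_l,$$

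where

$$\mathbf A=\frac{4\kappa^4N\lambda^8}{m^2}\sum_{\alpha,\beta}(\mathbf B^{\alpha\beta})^T\mathbf S\mathbf S^T\mathbf B^{\alpha\beta}\succeq0 .$$

From $|\mathbf S|^2=nm$ we get $\operatorname{tr}\mathbf A\le CT/m$. From $\|\mathbf S\|^2\le Cn$ and (S4.2) we get $\|\mathbf A\|\le CT/m^2\le1/4$ for small $\kappa$. For a vector $\sigma$ of independent fair signs and an independent standard Gaussian vector $g$,

$$\mathbb Ee^{\sigma^T\mathbf A\sigma}=\mathbb Ee^{\sqrt2\,g^T\mathbf A^{1/2}\sigma}\le\mathbb Ee^{g^T\mathbf Ag}=\det(I-2\mathbf A)^{-1/2}\le e^{2\operatorname{tr}\mathbf A}.$$

Removing the conditioning on $\mathbf S'$ costs a factor of at most $1/0.99$ and makes its columns independent. Hence (S4.3) is at most $e^{CT}/0.99$. It follows that $\mathrm{KL}(P_b,P_*)\le C\kappa^4J+0.02\le J/10$. $\square$

Thus (T2) holds. For finite $s$, (S4.1) and the reduction in Section S4.1 give risks at least $c\lambda^2$ for $G$ and $c\lambda^{2(1-1/s)}$ for $\Gamma$. For $s=\infty$, the two constant metrics differ by $\kappa^2\lambda^2$, which gives the same bound for $G$. This completes the proofs of Propositions 4.1–4.3.

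### S4.3 Gaussian Errors

Suppose that $d(1-2/s)\le8$, and use standard Gaussian errors under both $P_b$ and $P_*$. The second moment in (S4.3) becomes $\mathbb E(\iint e^{\Delta\Delta'})^N$. Since $e^t\le1+t+t^2$ for $|t|\le1$, the final exponent gains the term $N\iint\Delta^2\Delta'^2$.

Consider unconditioned signs. If $x$ and $y$ share no small cube, then $V(x)\cdot V(y)$ is an average of $m$ independent, bounded, centered variables, so its fourth moment is $O(m^{-2})$. Pairs in $\operatorname{supp}a$ have measure at most $n^2\lambda^{2d}$, and those sharing a cube have measure at most $n\lambda^{2d}$. By Markov's inequality, after enlarging the constants, we may add

$$\iint\big(V(x)\cdot V(y)\big)^4\le Cn^2\lambda^{2d}(m^{-2}+n^{-1})$$

to the conditioning event and keep its probability at least $0.99$. By Cauchy–Schwarz, (S4.2) and $n\ge J$, the extra term is at most

$$C\kappa^4\lambda^8nT(m^{-2}+n^{-1})\le C\kappa^4\lambda^8n\le C\kappa^4J\lambda^{8-d(1-2/s)}\le C\kappa^4J .$$

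Proposition S4.1, and with it the lower bounds, therefore holds for Gaussian errors in this range. $\square$
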